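# The exact value of quantum processing for learning classical signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor coupled to one qubit can learn some classical signals exponentially faster than Gaussian sensors whose energy is capped in every shot. We determine how much quantum processing can be worth when photons are counted in the same way on both sides. Consider any protocol that makes $N$ queries to a single-mode displacement signal, uses $E\ge1$ photons per query on average, and runs a universal quantum computer that is coherent for $\tau$ queries at a time. We construct one Gaussian sensor that matches its mean-square error, to within any fixed tolerance, for every bounded property of every signal. The sensor has no memory between queries, no feedback and no knowledge of the task. It makes the same $N$ queries and uses $O(E\tau\log^2(2N/\tau))$ photons per query on average. This overhead is optimal for memoryless Gaussian sensing, including both logarithms, and a single qubit attains it. Even Gaussian sensors with unlimited quantum memory need an overhead of $\tau^{1-o(1)}$. The largest advantage of a quantum computer over lossless Gaussian optics in these tasks is therefore quadratic.

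## I. Introduction

Quantum processors can now be attached to quantum sensors, and it is important to know what they add. Kannan et al. [1] posed this question for classical signals that displace a bosonic mode. They arranged sensors in a hierarchy of squeezing, qubit control, quantum memory and circuit depth, and proved exponential separations between its levels. They closed by asking when non-Gaussian control or memory can do more than strong squeezing.

The answer depends on how photons are counted. The Gaussian lower bound of Ref. [1] caps the energy of each preparation, while its qubit protocol has a rare branch of very high energy. Polloreno and Smith [2] observed that a Gaussian sensor can imitate this branch by squeezing strongly on a few trials. For one prescribed Fourier coefficient of an independently sampled signal, they showed that the quantum advantage is then a constant factor.

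That result concerns one task. It leaves room for an exponential advantage in some other property, in a correlated signal, or with a larger processor. Ruling these out one at a time is hopeless, since the optimal quantum protocol is unknown for almost every task.

In this paper we treat all bounded properties at once. We show that every quantum protocol can be traded for squeezed light, and we find the exchange rate up to a constant factor. Non-Gaussian processing within a query is worth a factor $\log^2N$ in energy. Coherence across all queries is worth a factor $N$. One qubit already realizes both factors.

## II. The largest quantum advantage

A $(\tau,E)$-protocol divides its $N$ queries into $M=N/\tau$ blocks. Within a block it may use any probes, ancillas and quantum operations, with mean energy $E$ per query. Between blocks it keeps a classical record and adapts to it. Thus $\tau=1$ describes memoryless sensors and $\tau=N$ describes unlimited quantum memory. In this section there is one sensing mode and $E\ge1$.

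**Theorem 1 (A universal Gaussian sensor).** *There is a fixed, nonadaptive, memoryless Gaussian sensor with $N$ queries and mean energy $O(E\tau\log^2(2M/\epsilon))$ per query with the following property. For every joint law of a signal and a target $U$ with $\|U\|\le1$, its minimum mean-square error exceeds that of any $N$-query $(\tau,E)$-protocol by at most $\epsilon$. The same holds for the worst-case error over any class of signals.*

The signal need not be stationary, independent or smooth. The target may be nonlinear, vector-valued, and chosen after the data are taken. For $n$ modes the overhead grows only polynomially in $n$.

The theorem also evaluates the accessible feature information of Ref. [1], optimized over all probes and measurements, by a one-parameter classical formula that is accurate to logarithmic factors (Corollary C.5).

We next ask whether the overhead is necessary. Define the *cost* of a protocol as its expected number of photons plus its number of queries.

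**Theorem 2 (One qubit attains the limit).** *For all $\tau$, $M$ and $E\ge1$, there is a detection problem that a $(\tau,E)$-protocol with a single qubit solves in $N=M\tau$ queries. Every adaptive memoryless Gaussian protocol for it has cost $\Omega(NE\tau\log^2(2M))$, however it distributes its photons.*

A Gaussian sensor can also pay in time by leaving most blocks dark. For signals made of independent, identically distributed blocks, the largest possible query advantage over memoryless Gaussian sensing at equal mean energy is therefore
$$\Theta\big(\tau\log^2(2N/\tau)\big).$$
In particular, the constant-factor equivalence of Ref. [2] does not extend to all tasks, even for $\tau=1$.

The factor $\tau$ might seem to arise only because the Gaussian sensor lacks memory. Almost all of it remains when that restriction is removed.

**Theorem 3 (Gaussian memory does not close the gap).** *For every $\eta>0$ and infinitely many $\tau$, some decision problem is solved by a $(\tau,E)$-protocol in one block, while every Gaussian protocol for it has cost $\Omega(E\tau^{2-\eta})$. This holds with unlimited quantum memory, entanglement and feedback.*

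At $E=1$ and $\tau=N$, Theorems 1 and 3 show that a quantum cost of order $N$ can always be matched at Gaussian cost $O(N^2)$, and that the exponent cannot be lowered.

Finally, one may prefer to forbid rare high-energy events on both sides.

**Theorem 4 (Photon-number cutoff).** *Suppose the blocks of the signal are independent draws from an unknown law, and a protocol with $M$ blocks never exposes more than $E$ photons to a query. Then a Gaussian sensor with fixed squeezing and energy $O(\tau E)$ matches its mean-square error to within $\epsilon$ using $O(M^2/\epsilon^2)$ blocks.*

## III. Methods

### A. Replacing a quantum protocol by squeezed light

The universal sensor reads each displacement with two-mode squeezed vacuum. Before each block it flips a fair coin repeatedly and roughly doubles its precision on every head. Each of the logarithmically many precision levels then consumes the same mean energy.

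The analysis has three steps.

1. Any energy-constrained quantum computation is stable under Gaussian noise in its signal. Errors add diffusively over the $\tau$ queries and have exponential tails, even for probes with only two finite moments.
2. We expand the protocol's estimate in corrections from successive precision levels. The Gaussian sensor sees a fine correction only rarely and reweights it. We prove that the variance added by reweighting is at most the shot noise of the quantum protocol itself, up to a small additive term.
3. This comparison has constant one and holds for every prior. We can therefore replace the quantum blocks one at a time without compounding any loss.

### B. Proving that the overhead is necessary

For Theorem 2 we hide rare bursts of unknown amplitude in a background whose sum over each block is zero. A qubit cancels the background coherently and responds to all amplitudes at once. A memoryless Gaussian sensor pays a factor $\tau$ to subtract the background. It pays one logarithm to separate a rare burst from its own noise, and another to cover all amplitudes.

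For Theorem 3 we encode bits in comb-shaped displacement laws. A quantum computer can query these bits in superposition. A Gaussian sensor can only query them classically.

## IV. Discussion

For bounded properties under squared loss, no quantum processor has a superpolynomial advantage in photons and queries over lossless Gaussian optics. Polynomial advantages do exist, and coherence time determines their largest possible size.

These results do not contradict the separations of Ref. [1]. Those separations cap each Gaussian preparation, exclude idlers, or concern the measurement of a given state. Such limits matter in the laboratory, and Theorem 1 says how far they must be relaxed before any advantage disappears.

Our comparison is information-theoretic. It assumes lossless optics and occasional strong squeezing, and it does not bound the classical computation. We have not optimized the constants.

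# Appendices

**Roadmap.** Appendix A discusses earlier work and Appendix B defines the models. Appendix C proves Theorem 1. Appendix D proves Theorems 2 and 3, and Appendix E proves Theorem 4. Appendix F lists open directions. The central argument is Lemma C.3.

## Appendix A: Overview and related works

### 1. Learning and sensing classical signals

Two-mode squeezed readout was applied to learning displacement channels by Oh et al. [3], and to general signal properties by Cotler, Danielson and Kannan [4]. Exponential advantages of squeezing or idlers over weaker sensors appear in Refs. [5–7]. Gardner, Gefen and Fadel [8] proved that two-mode squeezed vacuum is an optimal probe for a family of parameter-estimation problems. Algorithmic speedups for detecting oscillating signals appear in Refs. [9, 10], and the latter includes a lower bound for Gaussian controls.

The closest work is Ref. [2]. The idea of answering a qubit protocol with randomly allocated squeezing is due to its authors, who also study photon cutoffs. Their bounds for one Fourier coefficient are much sharper than ours for that task. To our knowledge, no earlier result gives the optimal overhead over all properties and signal laws. The qubit circuit in Theorem 2 is the temporal echo of Ref. [1].

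### 2. Statistical tools

Domination of mean-square error for every prior is a form of the less-noisy order on channels [11]. The block-by-block replacement follows the usual tensorization argument for that order [12]. The reweighted telescoping estimator is due to McLeish and to Rhee and Glynn [13]. Our contribution there is the bound on its variance by quantum shot noise.

The burst problem uses second-moment ideas from sparse mixture detection [14]. Appendix E uses an averaging argument in the spirit of the pinning lemma [15]. Theorem 3 lifts a known query separation [16, 17].

## Appendix B: Preliminaries and definitions

### 1. Signals and targets

The sensor has $n$ modes with quadratures $\hat z=(\hat q_1,\hat p_1,\dots,\hat q_n,\hat p_n)$ and $[\hat q,\hat p]=i$. Displacements are $D(x)=e^{-i\Omega(x,\hat z)}$, where $\Omega$ is the symplectic form. Up to a phase, $D(x+y)=D(x)D(y)$.

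A *signal* is a random sequence $X_1,X_2,\dots$ in $\mathbb R^{2n}$. The $j$th query applies $D(X_j)$. Every time step counts as a query, even if the probe is vacuum.

A *target* is a random element $U$ of the unit ball of a separable real Hilbert space, jointly distributed with the signal. Given the signal, measurement outcomes are independent of $U$. We write
$$\operatorname{mmse}(U|Y)=\mathbb E\,\|U-\mathbb E[U|Y]\|^2 .$$
For example, draw a law $P$ from a prior, sample the $X_j$ from $P$, and let $U$ be a bounded functional of $P$. All outcome spaces are standard Borel.

The *energy* of a sensor state is the number $E$ defined by
$$2E+n=\sum_{a=1}^{2n}\operatorname{Var}(\hat z_a).$$
This is the photon number in the displaced frame, as advocated in Ref. [1]. It never exceeds the ordinary mean photon number. The protocols we construct also meet their bounds in ordinary photon number, so the results hold in either convention.

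### 2. Sensing architectures

**Definition B.1 (Quantum protocol).** A *block experiment* prepares a state of the sensor and arbitrary ancillas, makes $\tau$ queries separated by arbitrary channels, and measures a POVM. Its *kernel* $K_x$ is the outcome law when the displacements are $x\in\mathbb R^{2n\tau}$.

Let $E_j(x)$ be the sensor's energy just before query $j$. The experiment has energy at most $E$ if $\sum_jE_j(x)\le\tau E$ for every $x$. A *$(\tau,E)$-protocol* runs such experiments on consecutive blocks, choosing each as a function of earlier outcomes.

**Definition B.2 (Gaussian protocol).** A *Gaussian protocol* makes a bounded number of queries. It uses Gaussian preparations, Gaussian unitaries and Gaussian measurements of subsystems, chosen by classical randomness and feedback. It is *memoryless* if it measures all modes after each query.

Given the classical record and the past displacements, its state is Gaussian, with a covariance matrix determined by the record [18]. Let $E_j$ be the energy of this state at query $j$. The *cost* is
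$$W=\mathbb E\sum_j(E_j+1),$$
maximized over the allowed signal laws.

### 3. Three elementary facts

**Fact B.3 (Bell readout [3, 4]).** For $s\ge1$, one query with two-mode squeezed vacuum yields $X_j+G/\sqrt s$, where $G$ is a standard Gaussian vector. Each sensing mode and each idler holds at most $s/4$ photons on average.

Indeed, at squeezing $r$ the commuting observables $\hat q_S-\hat q_I$ and $\hat p_S+\hat p_I$ have variance $e^{-2r}=1/s$, and $\sinh^2r\le s/4$. We call $s$ the *precision*.

Let $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$ be the squared Hellinger distance. If $P,Q$ arise from the same measurement on unit vectors $\psi,\phi$, then
$$d(P,Q)^2\le2-2|\langle\psi,\phi\rangle|\le\|\psi-\phi\|^2.$$

**Lemma B.4.** *If $d=d(P,Q)$ satisfies $d^2\le1/2$, then every Hilbert-valued $g$ that is square-integrable under $P$ and $Q$ obeys*
$$\|\mathbb E_Pg-\mathbb E_Qg\|^2\le4d^2(\operatorname{Var}_Pg+\operatorname{Var}_Qg).$$

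*Proof.* Let $\Delta$ be the distance between the means and $c$ their midpoint. Apply Cauchy–Schwarz to $\int(g-c)(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. This gives $\Delta^2\le2d^2(\operatorname{Var}_Pg+\operatorname{Var}_Qg+\Delta^2/2)$. Rearrange. ∎

**Lemma B.5.** *Let $Q$ be a nonnegative quadratic form in a centered Gaussian vector, with mean $a$. Then $\mathbb E\cosh(t\sqrt Q)\le e^{t^2a/2}$. If $a\le1/4$, then $\mathbb Ee^Q\le e^{2a}$.*

*Proof.* After diagonalization, $Q$ is a convex combination of variables $aG_i^2$ with $G_i$ standard normal. Both functions are convex in $Q$, so it suffices to take $Q=aG^2$. The expectations are then $e^{t^2a/2}$ and $(1-2a)^{-1/2}\le e^{2a}$. ∎

## Appendix C: A universal Gaussian sensor

Fix $n,\tau,M\ge1$, $E\ge0$ and $0<\epsilon\le1$. Put
$$F=\tau(2E+n),\qquad J=\lceil2\log_2(7M/\epsilon)\rceil,\qquad s_0=2688\,F(J+1).$$

**Algorithm 1.** Independently for each block:

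1. Draw $I\in\{0,\dots,J\}$ with $\Pr[I\ge i]=2^{-i}$.
2. Perform Bell readout at precision $(2^{I+1}-1)s_0$ on each query of the block.
3. Record $I$ and the readings.

The mean precision is $\sum_{i=0}^J2^{-i}2^is_0=(J+1)s_0$. The mean photon number per sensing mode and query is therefore at most
$$672\,\tau(2E+n)(J+1)^2. \tag{C1}$$

**Theorem C.1 (Formal version of Theorem 1).** *Let $\mathbf Z$ be the record of Algorithm 1 on $M$ blocks, and let $\mathbf Y$ be the record of any $(\tau,E)$-protocol on $M$ blocks. For every joint law of signal and target,*
$$\operatorname{mmse}(U|\mathbf Z)\le\operatorname{mmse}(U|\mathbf Y)+\epsilon .$$

### 1. Noise stability of quantum experiments

Fix a block experiment of energy at most $E$, and write $d(x,y)=d(K_x,K_y)$.

**Lemma C.2.** *For every $x\in\mathbb R^{2n\tau}$ and $s>0$, with $G$ standard Gaussian,*
$$\mathbb E\exp\!\Big(\frac{s\,d(x,x+G/\sqrt s)^2}{112F}\Big)\le2 .$$

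*Proof.* Purify the initial state to $\psi_0=\phi_0$, and dilate the channels to isometries $V_j$, with $V_\tau$ the identity. Write $G/\sqrt s=(g_1,\dots,g_\tau)$ and define
$$\psi_j=V_jD(x_j)\psi_{j-1},\qquad \phi_j=V_jD(x_j)e^{-iA_j}\phi_{j-1},$$
where $A_j=\Omega(g_j,\hat z-\langle\hat z\rangle_{\psi_{j-1}})$. Up to a phase, $\phi_j$ is the state produced by the signal $x+g$. Let $R_j=\|\phi_j-\psi_j\|^2$.

Fix $j$, condition on $g_{<j}$, and suppose $R_{j-1}\le1/2$. Abbreviate $\psi=\psi_{j-1}$, $\phi=\phi_{j-1}$ and $A=A_j$. The variances
$$Q=\operatorname{Var}_\psi A=\|A\psi\|^2,\qquad Q'=\operatorname{Var}_\phi A$$
are nonnegative quadratic forms in $g_j$. Their means are
$$a_j=\frac{2E_j(x)+n}{s},\qquad b_j=\frac{2E_j(x+g)+n}{s}.$$
Here $a_j$ is deterministic and $b_j$ depends only on $g_{<j}$. With $\beta=F/s$, the energy constraint gives $\sum_ja_j\le\beta$ and $\sum_jb_j\le\beta$ on every path.

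Since $\langle\phi_j,\psi_j\rangle=\langle\phi,e^{iA}\psi\rangle$, we have
$$R_j-R_{j-1}=2\operatorname{Re}\langle\phi,(1-\cos A)\psi\rangle+\xi,\qquad \xi=2\operatorname{Im}\langle\phi-\psi,(\sin A)\psi\rangle .$$
Lemma B.4, applied to a measurement of $A$, gives $\langle A\rangle_\phi^2\le2(Q+Q')$. Because $0\le1-\cos A\le A^2/2$, the first term is at most
$$\tfrac12\big(\|A\phi\|^2+\|A\psi\|^2\big)\le\tfrac32(Q+Q').$$
The term $\xi$ is odd in $g_j$ and satisfies $|\xi|\le2\sqrt{R_{j-1}Q}$.

For $0<\lambda\le1/(24\beta)$, Cauchy–Schwarz and Lemma B.5 now give
$$\begin{aligned}\mathbb E_{g_j}e^{\lambda(R_j-R_{j-1})}&\le\big(\mathbb E_{g_j}e^{3\lambda(Q+Q')}\big)^{1/2}\big(\mathbb E_{g_j}\cosh2\lambda\xi\big)^{1/2}\\&\le\exp\big(3\lambda(a_j+b_j)+4\lambda^2a_jR_{j-1}\big).\end{aligned}$$
Set $\lambda_j=(24\beta+4\sum_{i\le j}a_i)^{-1}$, so that $\lambda_j+4a_j\lambda_j^2\le\lambda_{j-1}$. Let $\kappa$ be the first $j$ with $R_j>1/2$, or $\tau$ if there is none. Then
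$$\exp\Big(\lambda_jR_j-3\lambda_0\sum_{i\le j}(a_i+b_i)\Big),$$
stopped at $\kappa$, is a supermartingale starting at $1$. Since $\lambda_\kappa\ge1/(28\beta)$, we obtain $\mathbb Ee^{R_\kappa/(28\beta)}\le e^{1/4}<2$.

If $R_\kappa\le1/2$, then $\kappa=\tau$ and $d(x,x+g)^2\le R_\kappa$. Otherwise $d(x,x+g)^2\le2<4R_\kappa$. In both cases $d(x,x+g)^2\le4R_\kappa$, which proves the claim. ∎

### 2. Replacing one block

**Lemma C.3.** *Let $X\in\mathbb R^{2n\tau}$ and the target $U$ have any joint law. Let $Y\sim K_X$, and let $Z$ be the record of one block of Algorithm 1. Then*
$$\operatorname{mmse}(U|Z)\le\operatorname{mmse}(U|Y)+7\cdot2^{-J/2}.$$

*Proof.* Let $g(Y)=\mathbb E[U|Y]$. Let $f(x)$ and $v(x)$ be the mean and variance of $g$ under $K_x$. Then $\|f\|\le1$ and $0\le v\le1$. Since $U$ and $Y$ are independent given $X$,
$$\operatorname{mmse}(U|Y)=\mathbb E\|U-f(X)\|^2+\mathbb Ev(X). \tag{C2}$$
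The last term is the shot noise of the quantum experiment.

For $0\le i\le J$, let $Z_i=X+G_i/\sqrt{2^is_0}$ with independent standard Gaussians $G_i$. The precision-weighted mean of $Z_0,\dots,Z_i$ is sufficient for $X$ and has precision $(2^{i+1}-1)s_0$. We may therefore take $Z=(I,Z_0,\dots,Z_I)$. Define
$$\mathcal F_i=\sigma(Z_0,\dots,Z_i),\qquad f_i=\mathbb E[f(X)|\mathcal F_i],\qquad e_i=\mathbb E\|f(X)-f_i\|^2 .$$
The main step is to prove
$$S:=\sum_{i=0}^J2^ie_i\le\mathbb Ev(X)+2^{-J}. \tag{C3}$$

*Step 1: one precision level.* Put $\delta=1/(24(J+1))$ and $\zeta_i=2^id(X,Z_i)^2/\delta$. Since $s_0=112F/\delta$, Lemma C.2 gives
$$\mathbb E[e^{\zeta_i}\mid X,\mathcal F_{i-1}]\le2, \tag{C4}$$
where $\mathcal F_{-1}$ is trivial.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_i$, and put $\zeta_i'=2^id(X',Z_i)^2/\delta$. Then $e_i=\frac12\mathbb E\|f(X)-f(X')\|^2$. By Lemma B.4,
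$$e_i\le2\,\mathbb E\big[d(X,X')^2(v(X)+v(X'))\big]+2\Pr[d(X,X')^2>1/2].$$
The triangle inequality through $Z_i$ gives $d(X,X')^2\le2^{1-i}\delta(\zeta_i+\zeta_i')$. On the last event, one of $\zeta_i,\zeta_i'$ must therefore exceed $3(J+1)2^i$.

Write $\bar\zeta_i=\mathbb E[\zeta_i|\mathcal F_i]$. Exchangeability of $X$ and $X'$, together with (C4), yields
$$2^ie_i\le8\delta\,\mathbb E\big[v(X)(\zeta_i+\bar\zeta_i)\big]+8\cdot2^ie^{-3(J+1)2^i}. \tag{C5}$$

*Step 2: summing the levels.* Jensen's inequality and (C4) give $\mathbb E[v(X)\zeta_i]\le(\ln2)\,\mathbb Ev(X)$.

The variables $\bar\zeta_i$ can be correlated with $v(X)$, so we bound their sum $B=\sum_{i=0}^J\bar\zeta_i$. By Jensen's inequality, $\mathbb E[e^{\bar\zeta_i}|\mathcal F_{i-1}]\le2$. Hence $\mathbb Ee^B\le2^{J+1}$. For $t\ge0$ and $0\le v\le1$ we have $vB\le tv+e^{B-t}$. Taking $t=2(J+1)\ln2$ gives
$$\mathbb E[v(X)B]\le2(J+1)(\ln2)\,\mathbb Ev(X)+2^{-J-1}.$$
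Now sum (C5), using $8\delta=1/(3(J+1))$. With $r=e^{-3(J+1)}$,
$$S\le(\ln2)\,\mathbb Ev(X)+\frac{2^{-J}}6+\frac{8r}{(1-r)^2}\le\mathbb Ev(X)+2^{-J}.$$
This proves (C3). In particular, $S\le2$ and $e_J\le2^{1-J}$.

*Step 3: the estimator.* From $Z$ we can compute
$$T=f_0+\sum_{i=1}^J2^i\,\mathbf 1[I\ge i]\,(f_i-f_{i-1}).$$
The weight $2^i\mathbf 1[I\ge i]$ has mean $1$ and variance $2^i-1$. The level $I$ is independent of $(U,X,Z_0,\dots,Z_J)$, so $T-f_J$ is orthogonal to $U-f_J$. Orthogonality of martingale increments gives
$$\mathbb E\|T-f_J\|^2=\sum_{i=1}^J(2^i-1)(e_{i-1}-e_i)\le S.$$
Since $U$, $f(X)$ and $f_J$ lie in the unit ball,
$$\mathbb E\|U-f_J\|^2\le\mathbb E\|U-f(X)\|^2+4\sqrt{e_J}.$$
Adding these bounds and using (C2) and (C3),
$$\mathbb E\|U-T\|^2\le\operatorname{mmse}(U|Y)+2^{-J}+4\sqrt2\cdot2^{-J/2}.$$
The last two terms total at most $7\cdot2^{-J/2}$. ∎

### 3. Proof of Theorem C.1

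Run the protocol and Algorithm 1 on the same signal, independently given the signal. Let $Y^{(m)}$ and $Z^{(m)}$ be their records in block $m$.

Condition on $H=(Y^{(<m)},Z^{(>m)})$. This fixes the block experiment used in block $m$. Given $U$, the signal and $H$, the records $Y^{(m)}$ and $Z^{(m)}$ still follow their respective kernels applied to block $m$. Lemma C.3 therefore applies to the conditional law of $U$ and that block. Averaging over $H$,
$$\operatorname{mmse}(U|Y^{(<m)},Z^{(\ge m)})\le\operatorname{mmse}(U|Y^{(\le m)},Z^{(>m)})+\epsilon/M .$$
Summing over $m=1,\dots,M$ proves the theorem. ∎

### 4. Worst-case learning and accessible feature information

**Corollary C.4.** *Consider any class of signal laws, each assigned a value in the unit ball. Suppose a $(\tau,E)$-protocol with $M$ blocks estimates this value with worst-case mean-square error $\rho$. Then some estimator based on Algorithm 1 has worst-case mean-square error at most $\rho+\epsilon$.*

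*Proof.* All laws of $\mathbf Z$ are absolutely continuous with respect to one probability measure $\nu$. Estimators with values in the unit ball form a weakly compact convex subset of the Hilbert-valued space $L^2(\nu)$. On this set each risk is convex and, by dominated convergence, norm-continuous. It is therefore weakly lower semicontinuous.

By the minimax theorem [19], the smallest worst-case risk is attained and equals the supremum of the Bayes risks over finitely supported priors. Theorem C.1 bounds each of these by $\rho+\epsilon$. ∎

For a decision problem, assign the values $0$ and $1$ and threshold at $1/2$. A quantum error probability $\rho$ then becomes a Gaussian error probability of at most $4(\rho+\epsilon)$.

Now take $n=\tau=1$. Let $h$ be centered under a reference law $P_0$, with $|h|\le1$. The accessible feature information (AFI) of an experiment with outcome $Y$ is $\mathbb E[\mathbb E[h(X)|Y]^2]$, where $X\sim P_0$ [1]. Let $\mathsf A^*_E$ be its supremum over all experiments of energy at most $E$.

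**Corollary C.5.** *For $E\ge1$, define*
$$\Phi=\sup_{s\ge E}\ \frac Es\ \mathbb E\Big[\mathbb E\big[h(X)\,\big|\,X+G/\sqrt s\big]^2\Big].$$
*If $\Phi>0$, then $\Phi\le\mathsf A^*_E\le C\,\Phi\log^2(2/\Phi)$ for a universal constant $C$.*

*Proof.* For the lower bound, use precision $s$ with probability $E/s$ and vacuum otherwise. For the upper bound, note that the AFI equals $\mathbb Eh^2-\operatorname{mmse}(h(X)|Y)$. Algorithm 1 has AFI at most $\Phi(J+1)s_0/E$, since each of its precisions exceeds $E$. Apply Theorem C.1 with $M=1$ and $\epsilon=\Phi$. ∎

## Appendix D: Hardness of learning with Gaussian experiments

Here $n=1$ and $E\ge1$. All signals lie along the position axis, so a query applies $e^{-iX_j\hat p}$.

### 1. One qubit against memoryless Gaussian sensing

**The burst problem.** Put $k=\sqrt{8E}$. The signal consists of independent blocks, as many as the learner wishes to use. In each block, $X_1,\dots,X_{\tau-1}$ are independent standard normals and
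$$X_\tau=\Theta/k-\sum_{j<\tau}X_j,$$
where $\Theta$ is drawn independently from an unknown law $\mu$. The task is to decide between
$$\mu=\delta_0\qquad\text{and}\qquad\mathbb E_\mu\sin^2(\Theta/2)\ge\min\{1,5/M\}.$$

**Theorem D.1 (Formal version of Theorem 2).** *A $(\tau,E)$-protocol with one qubit solves the burst problem in $M$ blocks with error at most $e^{-5}$. Every memoryless Gaussian protocol with error at most $1/3$ has cost*
$$W\ge c\,E\tau^2M\log^2(2M)$$
*for a universal constant $c>0$.*

*Proof.* *The qubit protocol.* Start each block with the qubit in $|+\rangle$. For each query, reset the sensor to vacuum, shift its momentum by $\pm k/2$ according to the qubit, apply the signal, and undo the shift. The probe holds $k^2/8=E$ photons.

Over a block, the qubit acquires the relative phase $k\sum_jX_j=\Theta$. It is then found in $|-\rangle$ with probability $\sin^2(\Theta/2)$. Report a burst if this happens in any block. There are no false alarms, and a miss has probability at most $e^{-5}$.

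*Reduction to one reading per block.* A Gaussian query has outcome $\mathcal N(ax+b,C)$ when the displacement is $x$. The vector $a$ lies in the range of $C$, since arbitrarily close displacements cannot be perfectly distinguished. The outcome is thus equivalent to $\sqrt{s_j}\,x+\mathcal N(0,1)$ with $s_j=a^TC^+a$. The quantum Fisher information bound gives $s_j\le4\operatorname{Var}\hat p\le8E_j+4$, as in Appendix C of Ref. [1].

Condition on the record just before the last reading of a block. The variables $X_j$ with $j<\tau$ are independent Gaussians of variance $1/(1+s_j)$, and $\Theta$ is independent of them with law $\mu$. After centering and scaling, the last reading is $\sqrt u\,\Theta+\mathcal N(0,1)$, where
$$u=\frac1{k^2}\Big(\frac1{s_\tau}+\sum_{j<\tau}\frac1{1+s_j}\Big)^{-1}\le\frac{\sum_j(1+s_j)}{k^2\tau^2}\le\frac{\sum_j(E_j+1)}{E\tau^2}. \tag{D1}$$
Given its past, no other part of the record depends on $\mu$.

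Let $u_m$ be the value of $u$ in block $m$. Let $\mathbb P_0$ be the law of the record under $\mu=\delta_0$, and put $\Lambda=\mathbb E_0\sum_mu_m$. By (D1), it suffices to prove $\Lambda\ge cM\log^2(2M)$. Correctness requires total variation distance at least $1/3$ between $\mathbb P_0$ and every alternative.

*The case $M<256$.* Take $\mu=\delta_\pi$. The relative entropy of $\mathbb P_0$ with respect to this alternative is $\pi^2\Lambda/2$. Pinsker's inequality gives $\Lambda\ge4/(9\pi^2)$, which suffices.

*The case $M\ge256$.* Let $L=\lfloor\frac18\log_2M\rfloor$. For $1\le\ell\le L$, let $\Theta=2^{-\ell}$ with probability $p_\ell=25\cdot4^\ell/M\le1/2$, and let $\Theta=0$ otherwise. These are valid alternatives, because $\sin^2(\theta/2)\ge\theta^2/5$ for $|\theta|\le1/2$. Call the laws of the record $\mathbb P_\ell$.

Call block $m$ *$\ell$-bright* if $u_m4^{-\ell}>\frac14\ln M$, and let $N_\ell$ count such blocks. Let $\mathbb Q_\ell$ be the law obtained from $\mathbb P_\ell$ by suppressing bursts in $\ell$-bright blocks. This is well defined because $u_m$ is chosen before $\Theta$ affects the record.

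Consider a block that is not $\ell$-bright, and put $b^2=u_m4^{-\ell}$. Using $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$\begin{aligned}D_{\rm KL}\big(\mathcal N(0,1)\,\big\|\,(1-p_\ell)\mathcal N(0,1)+p_\ell\mathcal N(b,1)\big)&\le p_\ell^2(e^{b^2}-1)\\&\le p_\ell^2b^2M^{1/4}\le625M^{-3/2}u_m .\end{aligned}$$
The chain rule and Pinsker's inequality give
$$d_{\rm TV}(\mathbb P_0,\mathbb Q_\ell)\le\gamma:=18M^{-3/4}\sqrt\Lambda .$$

Couple $\mathbb P_\ell$ and $\mathbb Q_\ell$ so that they agree until a burst falls in an $\ell$-bright block. The suppressed bursts are independent of the $\mathbb Q_\ell$ record. Hence
$$d_{\rm TV}(\mathbb Q_\ell,\mathbb P_\ell)\le\mathbb E_{\mathbb Q_\ell}\min\{1,p_\ell N_\ell\}\le p_\ell\,\mathbb E_0N_\ell+\gamma .$$
It follows that $1/3\le2\gamma+p_\ell\mathbb E_0N_\ell$ for every $\ell$.

On every record, summing a geometric series gives
$$\sum_{\ell=1}^Lp_\ell N_\ell\le\frac{25}M\sum_m\ \sum_{\ell\ge1:\,4^\ell<4u_m/\ln M}4^\ell\le\frac{134}{M\ln M}\sum_mu_m .$$
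Averaging over $\ell$,
$$\frac13\le36M^{-3/4}\sqrt\Lambda+\frac{134\,\Lambda}{LM\ln M}.$$
One of the two terms is at least $1/6$. Thus $\Lambda\ge\min\{M^{3/2}/216^2,\ LM\ln M/804\}$, which is $\Omega(M\log^2(2M))$. ∎

### 2. A quantum computer against Gaussian sensing with memory

We use the following result of Bansal and Sinha [16] and of Sherstov, Storozhenko and Wu [17].

**Fact D.2.** For every $\eta>0$ there is a constant $T$ such that, for infinitely many $L$, some partial Boolean function on $L$ bits has both of the following properties. A quantum algorithm computes it with $T$ queries and error at most $1/100$. Every randomized classical algorithm with error at most $2/5$ needs $\Omega_\eta(L^{1-\eta/2})$ queries.

**The comb problem.** Put $\tau=TL$ and $k^2=2LE$. Fix a Schwartz probability density $w$ whose Fourier transform $\hat w$ is supported in $(-k/2,k/2)$. For $b\in\{0,1\}$, let $P_b$ give mass $(2\pi/k)w(x)$ to each point $x\in(2\pi/k)(\mathbb Z+b/2)$. By Poisson summation,
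$$\hat P_b(u)=\sum_{r\in\mathbb Z}(-1)^{rb}\hat w(u+rk)=\hat w(u)\qquad\text{for }|u|\le k/2. \tag{D2}$$
In particular, each $P_b$ is a probability law.

Given a valid input $z\in\{0,1\}^L$ of the function in Fact D.2, the signal consists of independent samples from $P_{z_1},\dots,P_{z_L}$, repeated cyclically. The task is to compute the function's value at $z$.

**Theorem D.3 (Formal version of Theorem 3).** *A $(\tau,E)$-protocol solves the comb problem in one block with error at most $1/100$. For large $L$, every Gaussian protocol with error at most $1/3$ has cost $W=\Omega_\eta(E\tau^{2-\eta})$.*

*Proof.* *The quantum protocol.* We implement each query of the algorithm by one pass over $L$ time steps. At step $i$, reset the sensor to vacuum. Conditioned on the query register holding $i$, shift the momentum by $k$. Apply the signal and undo the shift.

That branch acquires the phase $e^{-ikX}=(-1)^{z_i}$, and the sensor factors out. A register value $0$ that triggers no shift supplies controlled queries. For every signal, the distribution of the query register is constant during a pass. A pass therefore uses at most $k^2/2=LE$ photons, as required.

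*Dim queries reveal almost nothing.* Condition on the record and the past displacements of a Gaussian protocol. Let $\sigma_j^2\le2E_j+1$ be the momentum variance at query $j$. Call the query *dim* if
$$y:=\frac{k^2}{64\sigma_j^2}\ge4\ln\tau,$$
and *bright* otherwise. This depends only on the record.

The momentum lies farther than $k/4$ from its mean with probability at most $2e^{-2y}$. The full state, including all memory modes, is thus within trace distance $\sqrt2e^{-y}$ of a state supported on a momentum interval of length $k/2$.

The displacement channel for $P_b$ multiplies the momentum kernel $\rho(p,p')$ by $\hat P_b(p-p')$. By (D2), the channels for $P_0$ and $P_1$ agree on any state with such a support. For a dim query, their outputs on the true state therefore differ in trace distance by at most
$$3e^{-y}\le\frac3{\tau^2y}=\frac{192\,\sigma_j^2}{k^2\tau^2}.$$

*Classical simulation.* Replace the displacement in every dim query by a fresh sample from $P_0$. Make the replacements from the last time step to the first, so that the history before each replacement has its true law. Since $\mathbb E\sum_j\sigma_j^2\le2W$, the law of the record changes by at most $384W/(k^2\tau^2)$ in total variation.

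We may assume $W\le\tau k^2$, since otherwise the claim holds. The change is then at most $384/\tau$. A classical algorithm with unrestricted computation can sample the modified record while reading a bit of $z$ only at bright queries.

Under the true law, the expected number of bright queries is at most $B=512W\ln\tau/k^2$. Abort the simulation if their number would exceed $100B$. The resulting error is at most $1/3+1/100+384/\tau$, which is below $2/5$ for large $L$.

Fact D.2 gives $B=\Omega_\eta(L^{1-\eta/2})$. Hence $W=\Omega_\eta(EL^{2-\eta/2}/\ln\tau)=\Omega_\eta(E\tau^{2-\eta})$. ∎

## Appendix E: Learning under a photon-number cutoff

Take $n=1$ and an integer $E\ge1$. A protocol has *cutoff $E$* if, for every signal and history, the sensor is supported on photon numbers at most $E$ before each query. Let $\Pi$ be the projector onto that subspace.

**Theorem E.1 (Formal version of Theorem 4).** *Let the target $U$ and a law $P$ on $\mathbb R^{2\tau}$ have any joint distribution. Given $(U,P)$, let the signal blocks be independent with law $P$. Let $\mathbf Y$ be the record of $M$ adaptively chosen block experiments with cutoff $E$. Let $Z_1,\dots,Z_R$ be Bell readouts of $R$ blocks at the fixed precision $200\tau E$. Then*
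$$\operatorname{mmse}(U|Z_1,\dots,Z_R)\le\operatorname{mmse}(U|\mathbf Y)+eM/\sqrt R .$$

*Proof.* *Inverting the readout noise.* Put $t=1/(200\tau E)$ and define
$$\mathcal L(\rho)=-\tfrac12\big([\hat q,[\hat q,\rho]]+[\hat p,[\hat p,\rho]]\big),\qquad\mathcal R(\rho)=\sum_{l\ge0}\frac{(-t)^l}{l!}\mathcal L^l(\Pi\rho\Pi).$$
A quadrature raises the photon number by at most one. On photon numbers at most $m$, its norm is at most $\sqrt{2(m+1)}$. Expanding the commutators shows that $\rho\mapsto\mathcal L^l(\Pi\rho\Pi)$ has diamond norm at most
$$(8(E+2l))^l\le(16E)^l+(32l)^l.$$
Consequently,
$$\|\mathcal R\|_\diamond\le e^{16Et}+\sum_{l\ge1}(32et)^l\le1+1/\tau .$$

The map $\mathcal L$ multiplies the characteristic function at $\xi$ by $-|\xi|^2/2$. A random displacement with law $\mathcal N(0,tI)$ multiplies it by $e^{-t|\xi|^2/2}$. Applying $\mathcal R$ and then this noise therefore gives $\rho\mapsto\Pi\rho\Pi$.

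Insert $\mathcal R$ before every query of a block experiment with kernel $K$. This defines a signed kernel $\tilde K$ with
$$\|\tilde K_z\|_1\le(1+1/\tau)^\tau\le e,\qquad\mathbb E\,\tilde K_{x+\sqrt tG}=K_x. \tag{E1}$$

*Exhausting the information.* Take $\mathbf Y=(Y_1,\dots,Y_M)$ and the $Z_r$ from disjoint blocks. Define $\mu_{m,r}=\mathbb E[U|Y_{\le m},Z_{\le r}]$ and
$$a_{m,r}=\mathbb E\|\mu_{m,r}-\mu_{m-1,r}\|^2,\qquad b_{m,r}=\mathbb E\|\mu_{m-1,r+1}-\mu_{m-1,r}\|^2 .$$

Let $H=(Y_{<m},Z_{\le r})$, and write $\mu_{m,r}=g(Y_m,H)$ with $\|g\|\le1$ everywhere. Put $T=\int g(y,H)\,\tilde K_{Z_{r+1}}(dy)$, using the experiment selected by $Y_{<m}$. By (E1), $\|T\|\le e$, and $T$ has the same conditional mean as $\mu_{m,r}$ given $(U,P,H)$. Therefore
$$a_{m,r}=\mathbb E\langle U-\mu_{m-1,r},\mu_{m,r}\rangle=\mathbb E\langle U-\mu_{m-1,r},T\rangle\le e\sqrt{b_{m,r}},$$
where the last step conditions on $(H,Z_{r+1})$ and applies Cauchy–Schwarz.

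For each $m$, orthogonality of martingale increments gives $\sum_{r=0}^{R-1}b_{m,r}\le1$. Some $r<R$ thus satisfies $\sum_ma_{m,r}\le eM/\sqrt R$. For this $r$,
$$\operatorname{mmse}(U|Z_{\le R})\le\operatorname{mmse}(U|Z_{\le r})=\operatorname{mmse}(U|\mathbf Y,Z_{\le r})+\sum_ma_{m,r}.$$
The first term on the right is at most $\operatorname{mmse}(U|\mathbf Y)$, which completes the proof. ∎

## Appendix F: Open directions

**Many modes.** Equation (C1) is polynomial in $n$, but our lower bounds use one mode. The optimal dependence on $n$ for a Gaussian sensor that knows the task remains open.

**Small quantum memories.** Theorem 2 compares one qubit with memoryless Gaussian sensing. Theorem 3 allows Gaussian memory but uses a growing quantum register. How large an advantage can a fixed number of qubits have over Gaussian memory?

**Loss and computation.** Loss limits the precision of Bell readout, so Theorem 1 does not apply to lossy sensors. Its estimator may also be expensive to evaluate. Our results leave room for superpolynomial advantages from either source.
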